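\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ddr}{\mathrm{d}}
\newcommand{\ddt}{\frac{\ddr}{\ddr t}}
\newcommand{\wz}{w^{(0)}}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\begin{document}

\title{A sharp lower bound on the training time of ReLU neural networks with $\alpha$-Stable initializations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A wide ReLU neural network (NN) with Gaussian initialization fits any training set without parallel inputs, at a linear rate that does not depend on the width $m$. Favaro, Fortini and Peluchetti reached the same conclusion for $\alpha$-Stable initializations, $\alpha\in(0,2)$, under the stronger assumption that the inputs are linearly independent. We show that their result does not extend to non-parallel inputs, and we determine how much is lost. For $\alpha\in(1,2)$, the worst-case exponent of $\log m$ in the training time, over fixed training sets, is exactly $(2-\alpha)/(\alpha(\alpha-1))$. For $\alpha\in(0,1]$ it is infinite: there are training sets of size $k$ that require time $(\log m)^{(k-8)/(4\alpha)-o(1)}$. The Cauchy distribution therefore marks a phase transition. The slowdown occurs although the neural tangent kernel is uniformly positive definite at initialization. It is due to a cascade of plateaus, in which each plateau removes the neurons that would end the next one. We build cascades of arbitrary length from a wavelet filter, using the concentration of large $\alpha$-Stable weights on the coordinate axes to confine the residual to a prescribed subspace.
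\end{abstract}

{\small\noindent\textbf{\textit{Keywords:}} $\alpha$-Stable distribution; gradient descent; large-width training dynamics; lower bound; neural tangent kernel; phase transition; ReLU activation function}

\section{Introduction}

The training of wide Gaussian neural networks (NNs) is described by the neural tangent kernel (NTK) of \citet{Jac18}. To fix notation, let: i) $X$ be a $d\times k$ matrix whose columns $x_1,\dots,x_k$ are the inputs, and $Y\in\R^k$ the vector of outputs; ii) $W=(\wz_1,\dots,\wz_m,w_1,\dots,w_m)$ be the weights, with $\wz_i\in\R^d$ and $w_i\in\R$; iii)
\[
f_m(W,x)=\sum_{i=1}^m w_i\langle \wz_i,x\rangle^+
\]
be the ReLU-NN of width $m$, where $u^{\pm}=\max(\pm u,0)$. We call the training set $(X,Y)$ \emph{regular} if the inputs have unit norm and no two of them are parallel. For Gaussian initial weights and a regular training set, \citet{Du19} proved that the gradient flow of $m^{-1/2}f_m$ drives the training error to zero at a linear rate that is independent of $m$.

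Heavy-tailed initializations go back to \citet{Nea96}. Their infinitely wide limits are $\alpha$-Stable processes \citep{Fav20,Fav21,Jun21,Bor23}. The training of such NNs was first analysed by \citet{Fav22}. For i.i.d.\ symmetric $\alpha$-Stable weights, they identified the scaling $(m\log m)^{-1/\alpha}f_m$ and the learning rate $(\log m)^{2/\alpha}$ under which the initial output and the initial NTK have non-degenerate random limits. Their Theorem~5 gives a linear rate independent of $m$, with probability at least $1-\delta$, for \emph{linearly independent} inputs. This assumption requires $k\le d$, whereas regularity allows any sample size. Moreover, regularity is enough to bound the least eigenvalue of the initial NTK away from zero. It is thus natural to expect that linear independence can be replaced by regularity.

\subsection{Our contributions}

We show that this replacement is impossible for every $\alpha\in(0,2)$. Let $\beta=\min(1,2-\alpha)$. For each $n\ge3$ we construct a regular training set of size $4n+4$, not depending on $m$, on which a fixed fraction of the initial error survives until time $(\log m)^{\theta_n-o(1)}$, where
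\begin{equation}\label{eq:thetan}
\theta_n=\frac{\beta+\beta^2+\dots+\beta^{n-1}}{\alpha}.
\end{equation}
Both layers are trained, and the scaling and the learning rate are those of \citet{Fav22}. There are two regimes: i) if $\alpha\le1$ then $\theta_n=(n-1)/\alpha$, so no single power of $\log m$ bounds the training time on all regular training sets; ii) if $\alpha>1$ then $\theta_n$ increases to
\begin{equation}\label{eq:thetastar}
\theta^*=\frac{2-\alpha}{\alpha(\alpha-1)}.
\end{equation}
In the second regime, a short argument shows that every regular training set is fitted at a linear rate of order at least $(\log m)^{-\theta^*}$. Hence the exponent $\theta^*$ is sharp.

We are not aware of a published lower bound on the training time of $\alpha$-Stable NNs. Our construction uses the alignment of neurons described by \citet{Mae18}. The closest negative result is that of \citet{Bou25}, who showed that, for small initializations in which outer weights dominate inner weights, alignment can empty the directions needed for interpolation and lead to a spurious stationary point. Plateaus of ReLU-NNs have also been analysed for orthogonal inputs \citep{Bou22} and in binary classification \citep{Wan23}. An $\alpha$-Stable NN contains neurons that move on all time scales, so one alignment phase only affects the fastest ones. Reaching $\theta^*$ requires control of arbitrarily many successive phases, and this is the main difficulty. Our upper bound follows \citet{Du19}, and it borrows from \citet{Car25} the idea of keeping only a part of the kernel that does not move.

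\subsection{Organization of the paper}

Section~\ref{sec2} defines the training dynamics. Section~\ref{sec3} presents the training sets, the lower bound and its optimality. Section~\ref{sec4} discusses the scope of the results. Appendix~\ref{appA} contains the proofs of the theorems, and Appendix~\ref{appB} proves the basic properties of gradient flows.

\section{$\alpha$-Stable ReLU-NNs and their gradient flows}\label{sec2}

Fix $\alpha\in(0,2)$. The entries of $W(0)$ are i.i.d.\ with characteristic function $\exp(-|z|^\alpha)$. This law has a positive density, and $\P(|w_1(0)|>x)\sim C_\alpha x^{-\alpha}$ as $x\to\infty$, for a constant $C_\alpha>0$ \citep[Chapter 1]{Sam94}. Set
\[
L=(\log m)^{1/\alpha},\qquad \kappa=Lm^{-1/\alpha},\qquad \tilde f_m=(m\log m)^{-1/\alpha}f_m,\qquad R=Y-\tilde f_m(W,X).
\]
We write $R(t)$ for the residual at time $t$, and $\|\cdot\|$ for the Euclidean norm. By \citet[Theorem 1]{Fav22}, $\tilde f_m(W(0),X)$ converges in distribution for every fixed $X$. We only use its tightness.

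For $\zeta\in[0,1]^{m\times k}$, let $G(W,\zeta)$ be the vector with components
\begin{equation}\label{eq:field}
G_{w_i}=\kappa\sum_{j=1}^kR_j\langle\wz_i,x_j\rangle^+,\qquad
G_{\wz_i}=\kappa\, w_i\sum_{j=1}^kR_j\zeta_{ij}x_j .
\end{equation}
Gradient descent on $\|R\|^2/2$, with learning rate $L^2$ and time step $h$, is the iteration $W\mapsto W+hG(W,\zeta)$ with $\zeta_{ij}=I(\langle\wz_i,x_j\rangle>0)$. A \emph{gradient flow} is any locally uniform limit on $[0,\infty)$ of the linearly interpolated iterates, along a sequence $h\to0$. Gradient flows need not be unique, and our results hold for all of them.

Call $\zeta$ \emph{admissible} at $W$ if $\zeta_{ij}=I(\langle\wz_i,x_j\rangle>0)$ whenever $\langle\wz_i,x_j\rangle\ne0$. Call a pair $(i,j)$ \emph{repelling} at $W$ if $\langle\wz_i,x_j\rangle=0$ and, for all admissible $\zeta$, the number $\langle G_{\wz_i},x_j\rangle$ is positive when $\zeta_{ij}=1$ and negative when $\zeta_{ij}=0$. The NTK is $\tilde H_m=\tilde H_m^{(1)}+\tilde H_m^{(2)}$, where
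\[
\tilde H^{(1)}_m[j,j']=\frac{\langle x_j,x_{j'}\rangle}{m^{2/\alpha}}\sum_{i=1}^m w_i^2\zeta_{ij}\zeta_{ij'},\qquad
\tilde H^{(2)}_m[j,j']=\frac{1}{m^{2/\alpha}}\sum_{i=1}^m\langle\wz_i,x_j\rangle^+\langle\wz_i,x_{j'}\rangle^+ .
\]

\begin{lem}\label{lem:flow}
Every sequence $h\to0$ has a subsequence along which gradient descent converges to a gradient flow. Every gradient flow is locally Lipschitz and has the following properties:
\begin{itemize}
\item[(i)] for almost every $t$ there is an admissible $\zeta$ such that $\dot W=G(W,\zeta)$ and $\dot R=-\tilde H_mR$; moreover, $\|R(t)\|$ is non-increasing and $\|W(t)-W(0)\|^2\le tL^2\|R(0)\|^2/2$;
\item[(ii)] for every $t>0$, no pair is repelling at $W(t)$.
\end{itemize}
\end{lem}

The proof is standard and is given in Appendix~\ref{appB}.

\section{Large-width training time of $\alpha$-Stable ReLU-NNs}\label{sec3}

\subsection{A lower bound}\label{sec:lower}

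Fix $n\ge3$, and let $\Delta=2\pi/(4n+1)$ and $\gamma=\cos\Delta>7/8$. The planar unit vectors
\[
u_j=(-\sin j\Delta,\cos j\Delta),\qquad j=0,\dots,2n+1,
\]
are pairwise non-parallel. Let $p$ be the root of $p^2-4\gamma p+1=0$ that lies in $(1/4,1/3)$. For $l=1,\dots,n$, let $g_l\in\R^{2n+2}$ have entries
\[
(1,\ p-2\gamma,\ 1-2\gamma p,\ p)
\]
in positions $2l-2,\dots,2l+1$, and zeros elsewhere. The equation for $p$ says that these vectors are orthogonal. They are a trigonometric version of the four-tap wavelet filter of \citet{Dau88}, which corresponds to $\gamma=1$.

Let $k=4n+4$, and let $\tilde X$ be the $4\times k$ matrix whose columns $\tilde x_1,\dots,\tilde x_k$ are the vectors $(u_j,0)$ followed by the vectors $(0,u_j)$. Put $v_l=(g_l,-g_l)\in\R^k$ and $a_l=100^{1-l}$. Our training set is
\begin{equation}\label{eq:data}
X=E\tilde X,\qquad Y=B\sum_{l=1}^na_lv_l,
\end{equation}
where $B\geq1$ and $E$ is a $d\times4$ matrix with $E^TE=I_4$. It is regular.

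\begin{theorem}\label{th:lower}
Let $\alpha\in(0,2)$, $n\ge3$ and $\delta>0$. There exist $d$, $E$ and $B$, depending only on $(\alpha,n,\delta)$, such that the training set \eqref{eq:data} has the following property. For every $\theta<\theta_n$, with $\theta_n$ as in \eqref{eq:thetan}, and for $m$ sufficiently large, with probability at least $1-\delta$ every gradient flow satisfies
\[
\|R(t)\|\ge100^{-n}\max\big(\|Y\|,\|R(0)\|\big)\qquad\text{for all }t\le(\log m)^\theta .
\]
\end{theorem}

Theorem~\ref{th:lower} is proved in Appendix~\ref{proof1}. We describe here, informally, its two ingredients.

The first is the choice of $E$. A large vector with i.i.d.\ $\alpha$-Stable entries is close to a coordinate axis. As can be read from \citet[Theorem 2]{Fav22}, the limit of $\tilde H^{(2)}_m$ therefore acts only on the span of the positive and negative parts of the rows of $X$. We choose $E$ so that this span is exactly $\{v_1,\dots,v_n\}^\perp$, and so that $\tilde H^{(2)}_m$ is large on it. The outer layer then keeps the residual near the span of the $v_l$, but it cannot reduce the residual within that span.

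The second is the motion of the inner layer. Neuron $i$ enters $\tilde H_m^{(1)}$ with mass $A_i^2$, where $A_i=m^{-1/\alpha}|w_i(0)|$, and it needs a time of order $\|\wz_i(0)\|/(LA_i)$ to turn. The neurons that have not turned by time $t$ have total mass about $(Lt)^{-\beta}$. The component $v_l$ can be fitted only by neurons of the appropriate sign in a certain sector. The sectors overlap in such a way that, while $v_l$ is being fitted, all such neurons that can turn are drawn out of the sectors of $v_{l+1},\dots,v_n$, and do not come back. Thus, if $v_l$ takes time $t_l$, then $v_{l+1}$ takes time
\[
t_{l+1}\gtrsim(Lt_l)^\beta .
\]
Starting from $t_1\approx1$, this gives \eqref{eq:thetan}. The recursion has a positive fixed point if and only if $\alpha>1$, and that point is $(\log m)^{\theta^*}$.

\subsection{Optimality of the exponent}

The next theorem shows that the slowdown is not visible in the least eigenvalue at initialization, and that for $\alpha>1$ no regular training set is slower than the fixed point.

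\begin{theorem}\label{th:upper}
Let $\alpha\in(0,2)$ and $\delta>0$, and let $(X,Y)$ be regular. There is $\lambda_0>0$ such that, for $m$ sufficiently large, with probability at least $1-\delta$:
\begin{itemize}
\item[(i)] $\lambda_{\min}(\tilde H_m(0))\ge\lambda_0$;
\item[(ii)] if $\alpha>1$ and $\theta^*$ is as in \eqref{eq:thetastar}, then every gradient flow satisfies, for all $t\ge0$,
\[
\|R(t)\|\le\exp\big(-\lambda_0(\log m)^{-\theta^*}t\big)\|R(0)\| .
\]
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{proof2}. Say that an exponent $\theta$ is \emph{sufficient} if, for every fixed regular training set, the supremum of $\|R((\log m)^\theta)\|$ over gradient flows tends to zero in probability as $m\to\infty$. Since $\sup_n\theta_n$ equals $\theta^*$ for $\alpha>1$ and is infinite otherwise, the two theorems combine as follows.

\begin{cor}\label{cor}
If $\alpha\in(1,2)$, every $\theta>(2-\alpha)/(\alpha(\alpha-1))$ is sufficient, and no $\theta<(2-\alpha)/(\alpha(\alpha-1))$ is sufficient. If $\alpha\in(0,1]$, no exponent is sufficient.
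\end{cor}

The exponent $\theta^*$ vanishes as $\alpha\uparrow2$, in agreement with \citet{Du19}. It equals $2/3$ at $\alpha=3/2$, and it diverges as $\alpha\downarrow1$.

\section{Discussion}\label{sec4}

Linear independence plays a real role in the theory of $\alpha$-Stable ReLU-NNs. On the training sets \eqref{eq:data}, the least eigenvalue of the NTK is bounded below at initialization. Yet, by Theorem~\ref{th:lower} and Lemma~\ref{lem:flow}, its essential infimum along the flow is at most $5n(\log m)^{-\theta}$, for every $\theta<\theta_n$. Hence neither the eigenvalue bound nor the linear rate of \citet[Theorems 4 and 5]{Fav22} extends to regular training sets. For the same reason, training on \eqref{eq:data} is not approximated by kernel regression dynamics with the initial NTK.

Theorem~\ref{th:lower} is a worst-case statement about time, and it does not say that training fails to converge. The inputs span a specially placed four-dimensional subspace, and $d$ and $B$ are large constants. It would be interesting to know whether long cascades occur for generic inputs with $k>d$, and whether $\theta_n$ is the largest exponent for a given sample size. Finally, the initialization enters the deterministic core of the proof, Lemma~\ref{lem:cascade}, essentially through one tail function. That lemma may therefore also apply to other NNs whose neurons have unequal scales, such as those of \citet{Car25}.

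\appendix

\section{}\label{appA}

\subsection{Proof of Theorem \ref{th:lower}}\label{proof1}

We first describe the geometry of the training set and choose the rows of $E$. We then prove a deterministic result for a system of particles in the plane. Finally, we show that the neurons form such a system.

The lines $u_j^\perp$ divide $\R^2\setminus\{0\}$ into open \emph{rays} and open sectors, called \emph{cells}. The \emph{angle} $\vartheta$ of a point $\xi\ne0$ is its polar angle in units of $\Delta$, taken modulo $2n+1/2$, so that $\xi$ and $-\xi$ have the same angle. The rays have angles $0,1/2,1,2,\dots,2n$, and $2n+1\equiv1/2$. We identify a set of angles with the corresponding cone. The \emph{drift} of a vector $U$ at $\xi$ is $\langle U,\xi^\perp\rangle/\|\xi\|$, where $\xi^\perp$ is $\xi$ rotated by $\pi/2$. Define
\[
\psi_l(\xi)=\sum_{j=0}^{2n+1}g_{lj}\langle u_j,\xi\rangle^+,\qquad l=1,\dots,n .
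\]

\begin{lem}\label{lem:geo}
The functions $\psi_l$ are even and non-negative, and:
\begin{itemize}
\item[(i)] $\{\psi_l>0\}=(2l-2,2l+1)$, so on each ray exactly one $\psi_l$ is positive;
\item[(ii)] the drift of $\nabla\psi_l$ is in $[1/5,1]$ on the cells in $(2l-2,2l-1)$, and in $[-1,-1/5]$ on the cells in $(2l-1,2l+1)$;
\item[(iii)] at most two of the $\psi_l$ are positive on any cell. Two are positive only on $(2l,2l+1)$, $l<n$, where $(\nabla\psi_l,\nabla\psi_{l+1})=\pm(-pu_{2l+1},u_{2l})$, and on $(0,1/2)$, where $(\nabla\psi_n,\nabla\psi_1)=\pm(pu_{2n+1},u_0)$. In each case the two gradients are linearly independent and have a negative inner product.
\end{itemize}
\end{lem}

\begin{proof}
Since $u_{j-1}-2\gamma u_j+u_{j+1}=0$, the function
\[
\Theta_j(\xi)=\langle u_{j-1},\xi\rangle^+-2\gamma\langle u_j,\xi\rangle^++\langle u_{j+1},\xi\rangle^+
\]
is even. It equals $\|\xi\|\sin(\Delta(1-|\vartheta-j|))$ for $|\vartheta-j|\le1$, and it vanishes elsewhere. All claims follow from $\psi_l=\Theta_{2l-1}+p\Theta_{2l}$, the inequalities $p\gamma>1/5$ and $\gamma-p>1/5$, and $\langle u_{2n+1},u_0\rangle=-\cos(\Delta/2)$.
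\end{proof}

Write $z\in\R^4$ as $(z',z'')\in\R^2\times\R^2$, and let $\varphi(z)=(\tilde X^Tz)^+\in\R^k$, entrywise. Then
\begin{equation}\label{eq:vphi}
\langle v_l,\varphi(z)\rangle=\psi_l(z')-\psi_l(z'').
\end{equation}
Let $V=\{v_1,\dots,v_n\}^\perp$, and let $\Pi$ be the orthogonal projection on $V$.

\begin{lem}\label{lem:frame}
There is a finite list $\mathcal P$ of vectors in $\R^4$ such that $\sum_{z\in\mathcal P}zz^T=I_4$, $\varphi(\pm z)\in V$ for all $z\in\mathcal P$, and the vectors $\varphi(z)$, $z\in\mathcal P$, span $V$.
\end{lem}

\begin{proof}
Let $\mathcal Z=\{z:\psi_l(z')=\psi_l(z'')\text{ for all }l\}=\varphi^{-1}(V)$. We claim that $\varphi(\mathcal Z)$ spans $V$. For $g\in\R^{2n+2}$ put $\Psi_g=\sum_jg_j\langle u_j,\cdot\rangle^+$. The map $g\mapsto\Psi_g$ is injective, since $\nabla\Psi_g$ jumps by $g_ju_j$ across $u_j^\perp$. Let $(g,\bar g)$ be orthogonal to $\varphi(\mathcal Z)$. Testing on the points $(\xi,\xi)$ gives $\bar g=-g$. Let $\pi_l$ be a point with angle $2l-1$ and $\psi_l(\pi_l)=1$. If $\xi$ is on a ray and $\psi_l(\xi)>0$, then $(\xi,\psi_l(\xi)\pi_l)\in\mathcal Z$ by Lemma~\ref{lem:geo}(i). Hence $\Psi_g=\sum_l\Psi_g(\pi_l)\psi_l$ on all rays, and so everywhere, by linearity on cells. Thus $(g,\bar g)$ is a combination of the $v_l$, which proves the claim.

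The cone $\mathcal Z$ is invariant under $z\mapsto(z',-z'')$ and $z\mapsto(z'',z')$. Take a finite subset that is invariant under both maps and whose image spans $V$. On this subset, $\sum zz^T$ is block diagonal with two equal blocks $\Sigma$. Rescale it so that $\Sigma\preceq I_2$, write $I_2-\Sigma=2\xi_1\xi_1^T+2\xi_2\xi_2^T$, and add the four points $(\xi_1,\pm\xi_1)$ and $(\xi_2,\pm\xi_2)$ of $\mathcal Z$.
\end{proof}

We now define the particle system. Let $K,T\ge1$ and $\varepsilon\in(0,1)$. A \emph{$(K,\varepsilon)$-system} on $[0,T]$ consists of finitely many particles $\xi_i(t)\in\R^2$, with masses $\mu_i>0$ and signs $s_i=\pm1$, of coefficients $c_1(t),\dots,c_n(t)$, and of an error $r(t)\ge0$. All these functions are Lipschitz, and they satisfy the following conditions.
\begin{itemize}
\item[(S1)] For each particle $i$, cell $\mathcal C$ and time $t$ there is a vector $U_{i,\mathcal C}(t)$ within distance $Kr(t)$ of $s_i\sum_lc_l(t)\nabla\psi_l|_{\mathcal C}$. For almost every $t$, if $\xi_i\in\mathcal C$ then $\dot\xi_i=U_{i,\mathcal C}$, and if $\xi_i$ is on the ray between $\mathcal C$ and $\mathcal C'$ then $\dot\xi_i$ is a convex combination of $U_{i,\mathcal C}$ and $U_{i,\mathcal C'}$. At no time $t>0$ is $\xi_i$ on such a ray while $U_{i,\mathcal C}$ points strictly into $\mathcal C$ and $U_{i,\mathcal C'}$ points strictly into $\mathcal C'$.
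\item[(S2)] $\big|\dot c_l+\ddt\sum_is_i\mu_i\psi_l(\xi_i)\big|\le r$ almost everywhere.
\item[(S3)] $\dot r\le-r/\varepsilon+K\sum_i\mu_i\|\dot\xi_i\|+1/T$ almost everywhere.
\item[(S4)] The quantities $\sum_i\mu_i$, $|c_l|$, $r$ and $\int_0^T\sum_i\mu_i\|\dot\xi_i\|^2\ddr t$ are at most $K$.
\item[(S5)] The quantities $r(0)$, $|c_l(0)-a_l|$ and $\sum_i\mu_i\|\xi_i(0)\|$ are at most $\varepsilon$, and every $\xi_i(0)$ is in a cell.
\end{itemize}
Write $\mu(\cdot)$ for the mass of a set of particles, and put
\[
\mathcal M(x)=\mu\{i:\|\xi_i(0)\|\ge x\},\qquad \nu_l(t)=\mu\{i:\psi_l(\xi_i(t))>0\},\qquad F_l(t)=\sum_{i:\,s_i=1}\mu_i\psi_l(\xi_i(t)).
\]
In the next two lemmas, $C$ denotes a large constant that depends only on $(n,K)$ and may change from line to line. The same applies to constants in $O(\cdot)$. We assume that $\varepsilon\le\varepsilon_0(n,K)$ is small enough, and that $c_n$ reaches $a_n/2$ in $[0,T]$. Let $T_*$ be the first time at which it does.

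\begin{lem}\label{lem:apriori}
On $[0,T_*]$, for every $l$,
\begin{gather}
r\le C\varepsilon,\qquad c_l^-\le C\varepsilon,\qquad\int_0^{T_*}(r+\nu_lc_l^-)\,\ddr t\le C\varepsilon,\label{eq:small}\\
|c_l-a_l+F_l|\le C\varepsilon.\label{eq:balance}
\end{gather}
In particular, $c_l\le2a_l$.
\end{lem}

\begin{proof}
Let $\chi$ be continuous on $\R^2$ and linear on each cell. Let $D\chi$ be its gradient on cells, its gradient along the ray on rays, and zero at the origin. At almost every time at which a Lipschitz curve lies in a given linear subspace, its derivative lies in that subspace. Hence (S1) gives, almost everywhere,
\begin{equation}\label{eq:tangent}
\dot\xi_i=s_i\sum_lc_lD\psi_l(\xi_i)+O(r),\qquad\ddt\chi(\xi_i)=\langle D\chi(\xi_i),\dot\xi_i\rangle .
\end{equation}
Thus $\|\dot\xi_i\|\le C$, and (S3) and (S5) give $r\le C\varepsilon$.

The vectors $D\psi_l$ take finitely many values, and they are non-zero exactly where $\psi_l>0$. At each point, the non-zero ones are linearly independent by Lemma~\ref{lem:geo}. Since $c_n\ge a_n/2$, a particle with $\psi_n(\xi_i)>0$ has speed at least $1/C$. By (S4),
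\begin{equation}\label{eq:nun}
\int_0^{T_*}\nu_n\,\ddr t\le C .
\end{equation}

By (S2), $\dot c_l=-\sum_j\Lambda_{lj}c_j+O(r)$, where $\Lambda_{lj}=\sum_i\mu_i\langle D\psi_l(\xi_i),D\psi_j(\xi_i)\rangle$. We have $|\Lambda_{lj}|\le C\nu_j$, and $\Lambda_{lj}\le0$ for $l\neq j$. Using Lemma~\ref{lem:geo}(iii) particle by particle, for $j<n$,
\[
p^j\Lambda_{jj}-\sum_{l<n,\ l\ne j}p^l|\Lambda_{lj}|\ge(1-\gamma)p^j\Lambda_{jj}\ge\nu_j/C .
\]
Consequently, almost everywhere on $[0,T_*]$,
\begin{align}
\ddt\sum_{l<n}p^l|c_l|&\le-\frac1C\sum_{l<n}\nu_l|c_l|+C\nu_n+Cr,\label{eq:lyap1}\\
\ddt\sum_{l<n}p^lc_l^-&\le-\frac1C\sum_{l<n}\nu_lc_l^-+Cr .\label{eq:lyap2}
\end{align}
For \eqref{eq:lyap2} we used that the terms $-\Lambda_{lj}c_j$ with $j\ne l$ and $c_j\ge0$, which include $j=n$, can only increase $c_l$.

From \eqref{eq:tangent}, \eqref{eq:nun} and \eqref{eq:lyap1} we get $\int\sum_i\mu_i\|\dot\xi_i\|\le C+C\int r$, with integrals over $[0,T_*]$. Integrating (S3) gives $\int r\le\varepsilon(C+C\int r)$, so $\int r\le C\varepsilon$. Integrating \eqref{eq:lyap2} now proves \eqref{eq:small}.

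Finally, $\langle D\psi_l(\xi),\xi\rangle=\psi_l(\xi)\ge0$. So a negative particle satisfies
\[
\ddt\|\xi_i\|\le C\sum_lc_l^-I(\psi_l(\xi_i)>0)+Cr .
\]
By \eqref{eq:small} and (S5), $\sum_{s_i=-1}\mu_i\|\xi_i(t)\|\le C\varepsilon$. Integrating (S2) gives \eqref{eq:balance}.
\end{proof}

\begin{lem}\label{lem:cascade}
There are positive numbers $M_1,\dots,M_n$ such that
\[
M_1\le K,\qquad M_{l+1}\le\mathcal M\Big(\frac1{CM_l}\Big)\quad(1\le l<n),\qquad T_*\ge\frac1{CM_n}.
\]
\end{lem}

\begin{proof}
In this proof, ``particle'' means positive particle. Let $J_0=\R^2\setminus\{0\}$ and $J_l=(2l,2n+1)$ for $1\le l<n$. Thus $J_l=\bigcup_{j>l}\{\psi_j>0\}$. Let $b_l=100^{l-2n}$, so that $b_l\le a_n/100$. By (S1) and \eqref{eq:small}, the drift of a particle in a cell is that of $\sum_jc_j\nabla\psi_j$, up to $C\varepsilon$. We bound it by means of Lemma~\ref{lem:geo}(ii).

For $l=1,\dots,n$ we construct a time $\sigma_{l-1}<T_*$ and a set $\mathcal A_l$ of particles, of mass $M_l$, such that:
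\begin{itemize}
\item[(a)] the particles of $\mathcal A_l$ are in $J_{l-1}$ at time $\sigma_{l-1}$, and all others are outside $J_{l-1}$ throughout $[\sigma_{l-1},T_*]$;
\item[(b)] $|c_j|\le2b_j$ on $[\sigma_{l-1},T_*]$ for $j<l$;
\item[(c)] $M_l\big(\sigma_{l-1}+\sum_{j<l}\int_0^{T_*}|c_j|\,\ddr t\big)\le C\varepsilon$.
\end{itemize}
For $l=1$, take $\sigma_0=0$ and let $\mathcal A_1$ contain all particles. Assume that (a)--(c) hold for some $l$.

\medskip\noindent\emph{Step 1: the plateau lasts for a time of order at least $1/M_l$.}
By (a), (S5) and the bound on speeds, $F_j(t)\le C\varepsilon+CM_lt$ for $j\ge l$ and $t\in[\sigma_{l-1},T_*]$. Since $c_n(T_*)=a_n/2$, \eqref{eq:balance} shows that $M_l>0$. Put $t_l=1/(C_1M_l)$, with $C_1=C_1(n,K)$ large. By (c) and \eqref{eq:balance},
\begin{equation}\label{eq:plateau}
\sigma_{l-1}\le C\varepsilon t_l,\qquad t_l<T_*,\qquad c_j\ge3a_j/4\ \text{ on }[\sigma_{l-1},t_l]\text{ for }j\ge l .
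\end{equation}
If $l=n$, this is the required bound on $T_*$. From now on $l<n$. Let $\tau\in(t_l,T_*]$ be the first time after $t_l$ at which $c_l=b_l/2$, or $c_j=a_j/2$ for some $j>l$.

\medskip\noindent\emph{Step 2: the particles of $\mathcal A_l$ stay in $J_{l-1}$ on $[\sigma_{l-1},\tau]$, and $\tau\le C/M_l$.}
Let $\chi_0$ be linear on each cell and equal to $\|\xi\|$ on each ray. The vector $D\chi_0(\xi)$ lies in the same cell or ray as $\xi$, because on a cell it is parallel to the bisector. Hence $\langle D\chi_0,D\psi_j\rangle=\psi_j(D\chi_0)$ is non-negative, and it is positive where $\psi_j>0$. At each point of $J_{l-1}$ some $\psi_j$ with $j\ge l$ is positive, and $c_j\ge b_l/2$ on $[\sigma_{l-1},\tau]$. By \eqref{eq:small} and \eqref{eq:tangent},
\begin{equation}\label{eq:radial}
\ddt\chi_0(\xi_i)\ge1/C\qquad\text{while }\xi_i\in J_{l-1}\text{ and }t\in[\sigma_{l-1},\tau].
\end{equation}
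So no particle leaves $J_{l-1}$ through the origin. If $l\ge2$, then (b) shows that the drift is at least $b_l/10-2b_{l-1}-C\varepsilon>0$ on $(2l-2,2l-1)$, and at most $-a_n/10+2b_1+C\varepsilon<0$ on $(2n+1/2,2n+1)$. So no particle reaches a boundary ray of $J_{l-1}$ from inside. Thus \eqref{eq:radial} holds on all of $[\sigma_{l-1},\tau]$ for $i\in\mathcal A_l$, and these particles have speed at least $1/C$. By (S4) and (c), $\tau\le C/M_l$.

\medskip\noindent\emph{Step 3: almost all the mass leaves $J_l$.}
Let $Q=J_{l-1}\setminus\overline{J_l}$. That is, $Q=(2l-2,2l)$ if $l\ge2$, and $Q=(1/2,2)$ if $l=1$. On $[\sigma_{l-1},\tau]$ the drift is negative on $(2l-1,2l)$, and it is positive on the remaining cells of $Q$. Together with \eqref{eq:radial}, this shows that no particle leaves $Q$ during this interval. Let $\mathcal B$ be the set of particles of $\mathcal A_l$ that are in $\overline{J_l}$ at time $t_l$. They are in $\overline{J_l}$ throughout $[\sigma_{l-1},t_l]$, and the other particles of $\mathcal A_l$ are in $Q$ throughout $[t_l,\tau]$.

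Consider the interval $[\sigma_{l-1},t_l]$. For $l\le j<n$, the drift on $(2j,2j+1)$ is at most $-a_j/10+2a_{j+1}+C\varepsilon<0$, by \eqref{eq:plateau}. It follows that:
\begin{itemize}
\item if $l\ge2$, the drift is at most $-1/C$ on all of $(2l-1,2n+1)$;
\item if $l=1$, it is at most $-1/C$ on $(1,2n+1/2)$, and at least $a_1/10-2a_n-C\varepsilon\geq1/C$ on $(0,1)$.
\end{itemize}
These bounds extend to the rays inside the stated intervals by convexity. In the second case the drift points away from the rays of angle $0$, on which no particle starts. So in both cases the angle of a particle of $\mathcal B$ is monotone, it has total variation at most $2n+1$, and $\|\xi_i\||\dot\vartheta_i|\ge1/C$. As the speed is bounded, $|\ddt\log\|\xi_i\||\le C|\dot\vartheta_i|$, and hence $\|\xi_i(t)\|\le C\|\xi_i(\sigma_{l-1})\|$. Therefore
\[
t_l-\sigma_{l-1}\le C\int_{\sigma_{l-1}}^{t_l}\|\xi_i\||\dot\vartheta_i|\,\ddr t\le C\|\xi_i(\sigma_{l-1})\|\le C\|\xi_i(0)\|+C\sigma_{l-1}.
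\]
By \eqref{eq:plateau}, $\|\xi_i(0)\|\ge t_l/C$. Using (S5) and Markov's inequality,
\begin{equation}\label{eq:massB}
\mu(\mathcal B)\le\mathcal M\Big(\frac1{CM_l}\Big)\le C\varepsilon M_l .
\end{equation}
Since $\tau\le C/M_l$, we obtain
\begin{equation}\label{eq:normB}
\sum_{i\in\mathcal B}\mu_i\|\xi_i(t)\|\le C\varepsilon\qquad\text{for }t\le\tau .
\end{equation}
Only $\mathcal B$ contributes to $F_j(\tau)$ for $j>l$, so $c_j(\tau)\ge a_j-C\varepsilon$ for these $j$. Thus $c_l(\tau)=b_l/2$ and $\tau<T_*$.

\medskip\noindent\emph{Step 4: definition of $\sigma_l$ and $\mathcal A_{l+1}$.}
Let $\sigma_l\in(t_l,\tau)$ be the first time after $t_l$ at which $c_l=b_l$. At this time the drift is negative on $(2l-1,2l)$, and it is at least $a_{l+1}/10-b_l-C\varepsilon>0$ on $(2l,2l+1)$. If $l=1$, it is also at most $b_1-a_n/10+C\varepsilon<0$ on $(0,1/2)$, and positive on $(1/2,1)$. These drifts are bounded away from zero. By the last condition in (S1) and Step~2, no particle of $\mathcal A_l$ is on the boundary of $J_l$ at time $\sigma_l$.

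So $\mathcal A_l$ splits into the set $\mathcal A_{l+1}\subset\mathcal B$ of particles in $J_l$ and the set $\mathcal S$ of particles in $Q$. By \eqref{eq:massB}, $M_{l+1}$ satisfies the bound in the statement, and $\mu(\mathcal S)\ge M_l/2$. Moreover, \eqref{eq:balance} and (a) give $b_l/2=c_l(\sigma_l)-c_l(\tau)\le C\varepsilon+CM_l(\tau-\sigma_l)$. Hence
\begin{equation}\label{eq:push}
\int_{\sigma_l}^\tau c_l^+\,\ddr t\ge\frac1{CM_l}.
\end{equation}

\medskip\noindent\emph{Step 5: the particles of $\mathcal S$ stay in $Q$ until $T_*$.}
Let $\chi_l$ be linear on each cell, equal to $\|\xi\|$ on the rays of angle $2l-1$, and zero on the other rays. Then $Q=\{\chi_l>0\}$. On a cell of $Q$, $\nabla\chi_l$ is an inward normal to the boundary ray of $Q$ adjacent to that cell, so $\langle\nabla\chi_l,\nabla\psi_l\rangle>0$ by Lemma~\ref{lem:geo}(ii). On the rays of angle $2l-1$, both $D\chi_l$ and $D\psi_l$ point away from the origin. Since $\psi_j=0$ on $Q$ for $j>l$, a particle in $Q$ satisfies
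\begin{equation}\label{eq:trap}
\ddt\chi(\xi_i)\ge\frac{c_l^+}{C}-C\Big(c_l^-+r+\sum_{j<l}|c_j|\Big)\qquad\text{for }\chi\in\{\chi_l,\psi_l\}.
\end{equation}
Let $\tau'>\tau$ be the first time after $\sigma_l$ at which a particle of $\mathcal S$ is outside $Q$, or $\tau'=T_*$ if there is none. On $[\sigma_l,\tau')$ we have $\nu_l\ge M_l/2$. By \eqref{eq:small}, (c) and $M_l\le K$,
\begin{equation}\label{eq:pull}
\int_{\sigma_l}^{\tau'}\Big(c_l^-+r+\sum_{j<l}|c_j|\Big)\ddr t\le\frac{C\varepsilon}{M_l}.
\end{equation}
Now \eqref{eq:push}, \eqref{eq:trap} and \eqref{eq:pull} give $\chi_l(\xi_i(\tau'))>0$ for all $i\in\mathcal S$. So these particles never leave $Q$, and $\tau'=T_*$. This proves (a) for $l+1$.

\medskip\noindent\emph{Step 6: the coefficient $c_l$ stays small.}
By \eqref{eq:normB}, the set $\mathcal S$ accounts for all of $F_l(\sigma_l)$ up to $C\varepsilon$. At later times the other particles contribute non-negative amounts to $F_l$. Summing \eqref{eq:trap} over $\mathcal S$, with $\chi=\psi_l$, and using \eqref{eq:pull}, we get
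\[
F_l(t)\ge F_l(\sigma_l)-C\varepsilon+\frac{M_l}{C}\int_{\sigma_l}^tc_l^+,\qquad t\in[\sigma_l,T_*].
\]
By \eqref{eq:balance}, $c_l(t)+C^{-1}M_l\int_{\sigma_l}^tc_l^+\le b_l+C\varepsilon$. Since $c_l\ge-C\varepsilon$, this proves (b) for $l+1$. Together with \eqref{eq:pull} and $\sigma_l\le C/M_l$, it also gives $\int_0^{T_*}|c_l|\le C/M_l$. As $M_{l+1}\le C\varepsilon M_l$, (c) holds for $l+1$, and the induction is complete.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th:lower}]
We use the following standard fact, which is obtained by truncation at a large multiple of $m^{1/q}$. If $Z_i\ge0$ are i.i.d.\ and $\P(Z_1>x)=O(x^{-q})$ with $q\in(0,1)$, then
\begin{equation}\label{eq:sum}
\sum_{i=1}^mZ_i=O_\P(m^{1/q}).
\end{equation}
Given an integer $N$, let $E$ have as rows the vectors $N^{-1/2}z^T$, with $z$ in the list $\mathcal P$ of Lemma~\ref{lem:frame}, each repeated $N$ times. Then $d=N|\mathcal P|$ and $E^TE=I_4$.

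\medskip\noindent\emph{Step 1: choice of the constants.}
Let $A_i=m^{-1/\alpha}|w_i(0)|$. By \eqref{eq:sum}, there is $K_0=K_0(\alpha,\delta)$ such that
\begin{equation}\label{eq:ev1}
\sum_iA_i^2\le K_0
\end{equation}
with probability at least $1-\delta/4$. Fix $K$, large in terms of $(n,K_0)$ only, and then $\varepsilon=\varepsilon_0(n,K)$.

Let $\hat w_i$ be obtained from $\wz_i(0)$ by setting to zero all entries except the one of largest modulus, and let
\[
\hat H=m^{-2/\alpha}\sum_i\varphi(E^T\hat w_i)\varphi(E^T\hat w_i)^T .
\]
By Lemma~\ref{lem:frame}, the range of $\hat H$ is contained in $V$. The variable $\|\wz_i(0)-\hat w_i\|^2$ is large only if two entries are large, so its tail is $O(x^{-\alpha})$. By \eqref{eq:sum}, there is $\upsilon\in(0,1/\alpha)$ such that, for each fixed $N$,
\begin{equation}\label{eq:axis}
m^{-2/\alpha}\sum_i\|\wz_i(0)-\hat w_i\|^2=O_\P(m^{-2\upsilon}),\qquad m^{-2/\alpha}\sum_i\|\hat w_i\|^2=O_\P(1).
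\end{equation}
For each $z\in\mathcal P$, there are $Nm$ initial inner weights in the coordinates that correspond to copies of $z$. The probability that one of them exceeds $x(Nm)^{1/\alpha}$ tends to $1-\exp(-C_\alpha x^{-\alpha}/2)$. Fix $x>0$, independent of $N$, so that this happens for all $z\in\mathcal P$ with limiting probability larger than $1-\delta/4$. By \eqref{eq:axis}, with probability tending to one all entries of this size are retained in the $\hat w_i$. In that case
\[
\hat H\succeq x^2N^{2/\alpha-1}\sum_{z\in\mathcal P}\varphi(z)\varphi(z)^T .
\]
Since $\alpha<2$ and the $\varphi(z)$ span $V$, we can fix $N$ so that
\begin{equation}\label{eq:ev2}
\hat H\succeq\varepsilon^{-1}\Pi
\end{equation}
with probability at least $1-\delta/4$, for large $m$. This determines $X$. By tightness, we finally fix $B\ge1$ so that, with probability at least $1-\delta/4$,
\begin{equation}\label{eq:ev3}
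\|\tilde f_m(W(0),X)\|\le\varepsilon B/2 .
\end{equation}

\medskip\noindent\emph{Step 2: rescaling.}
For a gradient flow, define
\[
\rho=\frac{R}{B},\qquad z_i=\frac{E^T\wz_i}{BLA_i},\qquad\omega_i=\frac{w_i}{|w_i(0)|}.
\]
Then $\rho=\sum_la_lv_l-\sum_iA_i^2\omega_i\varphi(z_i)$, and \eqref{eq:field} gives
\begin{equation}\label{eq:scaled}
\dot z_i=\omega_i\sum_j\rho_j\zeta_{ij}\tilde x_j,\qquad\dot\omega_i=\kappa^2B^2\langle\rho,\varphi(z_i)\rangle,\qquad
\dot\rho=-\sum_iA_i^2\omega_i\ddt\varphi(z_i)-\tilde H_m^{(2)}\rho .
\end{equation}
In particular, $\ddt\|\rho\|^2/2\le-\sum_iA_i^2\|\dot z_i\|^2$. Let $\Omega=\|v_l\|^2\ge2$, which does not depend on $l$. On the event \eqref{eq:ev3},
\begin{equation}\label{eq:energy}
\|\rho(t)\|\le\|\rho(0)\|\le2\sqrt\Omega,\qquad\int_0^\infty\sum_iA_i^2\|\dot z_i\|^2\ddr t\le2\Omega .
\end{equation}

We may assume that $\theta>0$. Let $T=(\log m)^\theta=L^{\alpha\theta}$, and choose $\beta_0\in(0,\beta)$ with $\alpha\theta<\beta_0+\dots+\beta_0^{n-1}$. Then $\alpha\theta<\beta_0/(1-\beta_0)$, and so
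\begin{equation}\label{eq:subcritical}
(LT)^{-\beta_0}\log L=o(1/T).
\end{equation}
Let $q=\alpha/(2-\beta_0)$. We have $q<1$ because $\beta_0<2-\alpha$, and $q\beta_0<\alpha$ because $\beta_0<1$. Thus $\E\|\wz_i(0)\|^{q\beta_0}<\infty$, and by conditioning on $\wz_i(0)$ we see that $|w_i(0)|^{2-\beta_0}\|\wz_i(0)\|^{\beta_0}$ has tail $O(x^{-q})$. By \eqref{eq:sum}, with probability tending to one,
\begin{equation}\label{eq:moment}
\sum_iA_i^2\|z_i(0)\|^{\beta_0}\le L^{-\beta_0}\sum_iA_i^{2-\beta_0}\|\wz_i(0)\|^{\beta_0}\le L^{-\beta_0}\log L .
\end{equation}
From now on we work on the event where \eqref{eq:ev1}, \eqref{eq:ev2}, \eqref{eq:ev3} and \eqref{eq:moment} hold, and where the two sums in \eqref{eq:axis} are at most $Lm^{-2\upsilon}$ and $L$, respectively. It has probability at least $1-\delta$ for large $m$. The estimates below are uniform over this event, over gradient flows and over $t\le T$.

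\medskip\noindent\emph{Step 3: reduction to a particle system.}
Let $\mathcal I=\{i:\|z_i(0)\|\le T\}$. We make three approximations in \eqref{eq:scaled}.

First, let $i\in\mathcal I$. As long as $|\omega_i|\le2$, we have $\|z_i\|=O(T)$ and hence $|\omega_i-\omega_i(0)|=O(\kappa^2T^2)=o(1/T)$. By continuity, this holds on all of $[0,T]$.

Second, the neurons outside $\mathcal I$ contribute to the sum in $\dot\rho$ at most a constant times
\[
\sum_{i\notin\mathcal I}A_i^2\omega_i^2\le2\sum_{i\notin\mathcal I}A_i^2+2m^{-2/\alpha}\|W(t)-W(0)\|^2=o(1/T),
\]
by \eqref{eq:moment}, \eqref{eq:subcritical} and Lemma~\ref{lem:flow}(i).

Third, $\varphi$ is Lipschitz. So Lemma~\ref{lem:flow}(i), the bounds on the sums in \eqref{eq:axis} and the Cauchy--Schwarz inequality give $\|\tilde H_m^{(2)}(t)-\hat H\|=O(Lm^{-\upsilon})=o(1/T)$.

Hence there is a deterministic $e_m=o(1/T)$ such that $|\omega_i-\omega_i(0)|\le e_m$ for $i\in\mathcal I$, and
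\begin{equation}\label{eq:reduced}
\Big\|\dot\rho+\sum_{i\in\mathcal I}A_i^2\omega_i(0)\ddt\varphi(z_i)+\hat H\rho\Big\|\le e_m .
\end{equation}
To each $i\in\mathcal I$ we attach two particles of mass $A_i^2/\Omega$: the particle $z_i'$ with sign $\omega_i(0)$, and the particle $z_i''$ with sign $-\omega_i(0)$. Put
\[
c_l=\langle v_l,\rho\rangle/\Omega,\qquad r=\|\Pi\rho\|+e_m,
\]
so that $\rho=\sum_lc_lv_l+\Pi\rho$. For large $m$ this is a $(K,\varepsilon)$-system on $[0,T]$, as we now check.
\begin{itemize}
\item For (S1), write $\rho=(\rho',\rho'')$. For the particle $z_i'$ take $U_{i,\mathcal C}=\omega_i\sum_j\rho_j'u_j$, where the sum is over the $j$ with $\langle u_j,\cdot\rangle>0$ on $\mathcal C$, and proceed likewise for $z_i''$. Each ray lies on exactly one line $u_j^\perp$, and the velocity of one particle does not involve the inputs in the plane of the other. So (S1) follows from \eqref{eq:scaled} and Lemma~\ref{lem:flow}(ii).
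\item (S2) follows from \eqref{eq:reduced}, \eqref{eq:vphi} and $\hat Hv_l=0$.
\item (S3) follows by projecting \eqref{eq:reduced} on $V$, using \eqref{eq:ev2} and $(1+1/\varepsilon)e_m\le1/T$.
\item (S4) follows from \eqref{eq:ev1} and \eqref{eq:energy}.
\item (S5) follows from \eqref{eq:ev3} and from $\sum_{\mathcal I}A_i^2\|z_i(0)\|\le T(LT)^{-\beta_0}\log L\to0$. Almost surely, every particle starts in a cell.
\end{itemize}
The value of $K$ needed here depends only on $(n,K_0)$, and not on $\varepsilon$, $N$ or $B$. So the choices in Step~1 are consistent.

\medskip\noindent\emph{Step 4: conclusion.}
By \eqref{eq:moment}, $\mathcal M(x)\le(Lx)^{-\beta_0}\log L$ for all $x>0$. Suppose that $c_n$ reaches $a_n/2$ in $[0,T]$. Lemma~\ref{lem:cascade} gives $1/M_{l+1}\ge(L/M_l)^{\beta_0}/(C\log L)$, and therefore
\[
L^{\alpha\theta}=T\ge\frac1{CM_n}\ge L^{\beta_0+\dots+\beta_0^{n-1}-o(1)}.
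\]
For large $m$ this contradicts the choice of $\beta_0$. Thus $\|R(t)\|\ge B\sqrt\Omega\,a_n/2$ on $[0,T]$. Since $\|Y\|$ and $\|R(0)\|$ are at most $2B\sqrt\Omega$, the theorem follows.
\end{proof}

\subsection{Proof of Theorem \ref{th:upper}}\label{proof2}

For $b\in\R^d$, let $H(b)$ be the Gram matrix of the vectors $x_jI(\langle b,x_j\rangle>0)$. As in \citet{Du19}, $\E H(\wz_1(0))$ is positive definite. Indeed, if $\sum_jy_jx_jI(\langle b,x_j\rangle>0)=0$ for almost every $b$, then the jump across $x_j^\perp$ gives $y_j=0$. Hence there is $\epsilon\in(0,1)$ such that $\E[H(\wz_1(0))I(\wz_1(0)\in\mathcal K)]$ is positive definite, where
\[
\mathcal K=\{b:\|b\|\le1/\epsilon,\ |\langle b,x_j\rangle|\ge\epsilon\text{ for all }j\}.
\]
Below, $C$ depends only on $(\alpha,X)$. Let $A=A(m)>0$ satisfy $Am^{1/\alpha}\to\infty$, and let
\[
\mathcal G=\{i:A\le A_i\le2A,\ \wz_i(0)\in\mathcal K\},\qquad N_m=m\P(A\le A_1\le2A)\sim C_\alpha(1-2^{-\alpha})A^{-\alpha}.
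\]
The matrix $N_m^{-1}\sum_{i\in\mathcal G}H(\wz_i(0))$ has the positive definite mean above, and its entries have variance at most $1/N_m$. By Chebyshev's inequality, for large $m$, with probability at least $1-CA^\alpha$,
\begin{equation}\label{eq:good}
A^2\sum_{i\in\mathcal G}H(\wz_i(0))\succeq C^{-1}A^{2-\alpha}I_k .
\end{equation}
Taking $A$ to be a small constant proves (i).

For (ii), take $A=A_0L^{-1/(\alpha-1)}$ with a constant $A_0>0$, so that \eqref{eq:good} holds with probability tending to one. Let $S(t)=\kappa\sqrt k\int_0^t\|R\|$ and $S_0=\epsilon/(8Am^{1/\alpha})$. By \eqref{eq:field}, $|\dot w_i|\le\dot S\|\wz_i\|$ and $\|\dot w^{(0)}_i\|\le\dot S|w_i|$. Let $i\in\mathcal G$. As long as $S\le S_0$ and $|w_i|\le4Am^{1/\alpha}$,
\[
\|\wz_i(t)-\wz_i(0)\|\le\epsilon/2,\qquad|w_i(t)-w_i(0)|\le2S_0/\epsilon\to0 .
\]
By continuity, while $S\le S_0$ the neurons of $\mathcal G$ keep their activation patterns and satisfy $|w_i|\ge Am^{1/\alpha}/2$. During this time, \eqref{eq:good} gives $\lambda_{\min}(\tilde H_m)\ge A^{2-\alpha}/C$. Therefore
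\[
\|R(t)\|\le\exp(-A^{2-\alpha}t/C)\|R(0)\|,\qquad\frac{S(t)}{S_0}\le CLA^{\alpha-1}\|R(0)\|=CA_0^{\alpha-1}\|R(0)\| .
\]
Since $\alpha>1$ and $\|R(0)\|$ is tight, we can choose $A_0$ so that the last quantity is at most $1/2$ with probability at least $1-\delta/2$. Then $S$ never reaches $S_0$, and the exponential bound holds for all $t$. It remains to note that $A^{2-\alpha}=A_0^{2-\alpha}(\log m)^{-\theta^*}$.\qed

\section{}\label{appB}

We prove Lemma~\ref{lem:flow}. The field $G$ is continuous, and it is affine in $\zeta$. Suppose that the interpolated iterates converge uniformly to $W$ on a compact interval. They are then uniformly Lipschitz. Along a subsequence, their indicators converge weakly-$*$ to a function $\zeta(t)$, which is admissible at $W(t)$ for almost every $t$. Passing to the limit in the integrated iteration gives $\dot W=G(W,\zeta)$.

A Lipschitz function has zero derivative almost everywhere on its zero set. So $\ddt\langle\wz_i,x_j\rangle^+=\zeta_{ij}\langle\dot w^{(0)}_i,x_j\rangle$ almost everywhere. This gives
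\[
\dot R=-\tilde H_mR,\qquad\ddt\frac{\|R\|^2}{2}=-L^{-2}\|\dot W\|^2,
\]
and the Cauchy--Schwarz inequality completes the proof of (i).

For existence, fix $T$ and stop the interpolated iterates when their distance from $W(0)$ reaches $1+L\|R(0)\|\sqrt T$. By the Arzel\`a--Ascoli theorem, a subsequence of the stopped paths converges on $[0,T]$. The limit satisfies (i) up to the limit of the stopping times. Hence, far enough along the subsequence, no stopping occurs before $T$. A diagonal argument gives convergence on $[0,\infty)$.

For (ii), suppose that $(i,j)$ is repelling at $W(t)$, with $t>0$. Any $\zeta$ that is admissible at a point close to $W(t)$ is admissible at $W(t)$. By continuity and compactness, there are $c>0$ and a neighbourhood of $W(t)$ in which every step of gradient descent increases $|\langle\wz_i,x_j\rangle|$ by at least $ch$. In the limit, $|\langle\wz_i,x_j\rangle|$ is strictly increasing on an open interval around $t$. This is impossible, because it vanishes at $t$.\qed

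\end{document}
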